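# Sparse Centerpoints and the Cost of Being Sparser than Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

For $G$-Lipschitz convex losses and the regularizer $\lambda\|w\|_1$, the iterates of regularized dual averaging have at most $m=\lceil G^2/\lambda^2\rceil-1$ nonzeros. We study first-order methods on a Euclidean ball in $\mathbf R^n$, $n\ge m$, that may use only $k<m$ nonzeros and must compete with $s$-sparse vectors, $s\le k$. When $s^2\le m$, we show that the cost of every such budget is governed by $N=\binom ms/\binom ks$. With an exact oracle and at high accuracy, the optimal number of queries is $kN/s$, up to a factor $s^2$ and a logarithm. Against an oblivious adversary, the minimax regret over $T\ge N$ rounds scales as $\sqrt{NT}$, up to factors $m^{O(\ln 2k)}$ and $\ln(nT)$. The corresponding rate holds for stochastic learning. The upper bounds concern oracle calls rather than running time. They follow from a centerpoint theorem for sparse vectors whose depth does not depend on the dimension.

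**Keywords:** $\ell_1$-regularization, sparse iterates, dual averaging, oracle complexity, online optimization, centerpoints

## 1. Introduction

Sparse weight vectors are cheap to store and to evaluate. An online algorithm makes a prediction with each of its iterates, so it enjoys these benefits only if it stays sparse throughout the run. The regularized dual averaging (RDA) method of Xiao (2010) obtains sparse iterates by thresholding the average subgradient at the full regularization weight. In Xiao's experiments, its sparsity is close to that of the batch solution.

In this paper, we determine what it costs to guarantee sparser iterates than RDA does. We give upper and lower bounds for every budget between the sparsity of the target and that of RDA. This section describes the problems and summarizes the results.

### 1.1 Regularized Learning with a Sparsity Budget

Let $\Psi(w)=\lambda\|w\|_1$ with $\lambda>0$, and let $\mathcal B=\{w\in\mathbf R^n:\|w\|_2\le D\}$. We consider the objective

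$$\phi(w)=\mathbf E_\xi f(w,\xi)+\Psi(w),\qquad w\in\mathcal B. \tag{1}$$

Each loss is convex and $G$-Lipschitz on $\mathbf R^n$ in the Euclidean norm. If $\bar g_t$ is the average of the first $t$ subgradients, RDA computes

$$w_{t+1}=\arg\min_{w\in\mathcal B}\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\gamma}{2\sqrt t}\|w\|_2^2\Big\}. \tag{2}$$

Coordinate $i$ of this vector vanishes unless $|\bar g_t^{(i)}|>\lambda$. A vector of norm at most $G$ has at most

$$m=\lceil G^2/\lambda^2\rceil-1$$

such coordinates. Hence the iterates of RDA are $m$-sparse.

Let $\Sigma_k$ be the set of points of $\mathcal B$ with at most $k$ nonzeros. A method has *budget $k$* if all its query points lie in $\Sigma_k$. Each query returns the value of a loss and all $n$ coordinates of a subgradient. The method may randomize, and its memory and computation are unrestricted. It is compared with the best point of $\Sigma_s$.

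Our bounds involve the numbers

$$N=\frac{\binom ms}{\binom ks},\qquad N_+=\frac{\binom{m+s}s}{\binom ks}.$$

They satisfy

$$\Big(\frac mk\Big)^s\le N\le N_+\le\Big(\frac{m+1}{k-s+1}\Big)^s,\qquad \frac{N_+}{N}\le\exp\Big(\frac{s^2}{m-s+1}\Big). \tag{3}$$

In particular, $N_+\le4N$ when $s^2\le m$.

For a deterministic loss, we show that $O(skN_+\ln(6nGD/\varepsilon))$ queries achieve error $\varepsilon\le GD$. When $s^2\le m$ and $\varepsilon$ is polynomially small, order $kN/s$ queries are necessary.

The number $N$ is roughly the number of $k$-sets needed to cover all $s$-subsets of a known set of $m$ coordinates. However, no such set is given to the method, and the large coordinates of the subgradient can change with every query. Our upper bound shows that this difficulty leaves the exponent unchanged.

### 1.2 Online Optimization with a Sparsity Budget

In the online problem, losses $f_1,\dots,f_T$ are fixed in advance. In round $t$, the method chooses $w_t\in\Sigma_k$ and then observes $f_t(w_t)$ and a subgradient at $w_t$. With $\phi_t=f_t+\Psi$, its expected regret is

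$$\mathbf E\sum_{t=1}^T\phi_t(w_t)-\min_{u\in\Sigma_s}\sum_{t=1}^T\phi_t(u). \tag{4}$$

With $\gamma=\sqrt2G/D$, RDA has budget $m$ and regret at most $GD\sqrt{2T}$ (Xiao, 2010, Corollary 2).

We show that regret of order $\sqrt T\ln(nT)$ remains possible for every $k\ge s$, with a coefficient that grows as $\sqrt{N_+}$. Up to a quasi-polynomial factor in $m$, a coefficient $\sqrt N$ is necessary at every horizon $T\ge N$, even for i.i.d. losses. Thus the cost of a small budget persists however long the method runs.

### 1.3 Outline of Contents

Section 2 presents the centerpoint theorem and the bounds for an exact oracle. Section 3 gives the regret bound. Section 4 gives the lower bound for stochastic learning and online optimization. Section 5 discusses related work. Section 6 describes a computationally cheap variant of RDA and the remaining gaps. The longer proofs are in Appendices A–D.

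### 1.4 Notations and Assumptions

Throughout the paper we assume

$$1\le s\le k<m\le n,$$

and that these integers and $G,D,\lambda$ are known. Every loss has absolute value at most $GD$ at the origin. A problem instance includes a rule that selects a subgradient of each loss at each point.

We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_S$ is the indicator of a set $S$, and $e_i$ is the $i$-th unit vector. We set $\mathcal G=\{g:\|g\|_2\le G\}$. A binomial coefficient $\binom ab$ is zero unless $0\le b\le a$.

## 2. The Sparse Centerpoint Method

For a query point $w$, an answer $g$ and a candidate $u$, define

$$\Gamma(w,g,u)=\langle g,u-w\rangle+\Psi(u)-\Psi(w).$$

If $g\in\partial f(w)$ and $\Gamma(w,g,u)\ge0$, then $f(u)+\Psi(u)\ge f(w)+\Psi(w)$, so $u$ can be discarded. The following theorem provides a sparse query that discards many candidates, whatever the answer.

**Theorem 1** *Let $\pi$ be a probability distribution on a finite subset of $\Sigma_s$. There is a point $w\in\Sigma_k$ such that*

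$$\pi\{u:\Gamma(w,g,u)\ge0\}\ \ge\ \delta\triangleq\frac1{(k+1)N_+}\qquad\text{for all }g\in\mathcal G.$$

We call $w$ a *sparse centerpoint* of $\pi$. The proof is in Appendix A. It solves one auxiliary regularized problem on every coordinate subspace. The threshold $\lambda$ divides these $2^n$ problems into subcubes of codimension at most $m$, and a counting identity selects a suitable subcube.

---

**Algorithm 1** Sparse centerpoint method

**input:** a finite nonempty set $U\subset\Sigma_s$.

**initialize:** $U_1=U$.

**for** $t=1,2,\dots$, as long as $U_t\ne\emptyset$, **do**

1. Let $w_t$ be a sparse centerpoint of the uniform distribution on $U_t$.
2. Query $f(w_t)$ and $g_t\in\partial f(w_t)$.
3. Set $U_{t+1}=\{u\in U_t:\Gamma(w_t,g_t,u)<0\}$.

**output:** the query point with the smallest value of $f+\Psi$.

---

### 2.1 Upper Bound with an Exact Oracle

**Theorem 2** *Let $\phi=f+\Psi$ with a deterministic loss $f$, and let $0<\varepsilon\le GD$. For a suitable set $U$ that does not depend on $f$, Algorithm 1 returns $\hat w\in\Sigma_k$ with $\phi(\hat w)\le\min_{\Sigma_s}\phi+\varepsilon$ after at most*

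$$1+s(k+1)N_+\ln(6nGD/\varepsilon)$$

*queries.*

**Proof** For any answers in $\mathcal G$, Theorem 1 gives $|U_{t+1}|\le(1-\delta)|U_t|$. The number of queries is therefore at most

$$H=\lfloor\delta^{-1}\ln|U|\rfloor+1. \tag{5}$$

Every $u\in U$ is discarded at some step, so $\phi(\hat w)\le\min_U\phi$.

On each $s$-dimensional coordinate subspace, $\phi$ has Lipschitz constant at most $G+\lambda\sqrt s\le2G$. The part of $\mathcal B$ in that subspace has an $\varepsilon/(2G)$-net of size at most $(6GD/\varepsilon)^s$. Let $U$ be the union of these nets. Then $\min_U\phi\le\min_{\Sigma_s}\phi+\varepsilon$ and $|U|\le(6nGD/\varepsilon)^s$. ■

### 2.2 Lower Bound with an Exact Oracle

Theorem 2 does not require the minimizer of $\phi$ to be sparse. The next result holds even when it is, and it allows a dense output.

**Theorem 3** *Let $0<\varepsilon<\lambda D/(6mk\sqrt s)$. Suppose a randomized method with budget $k$ makes at most $T$ queries. Suppose it returns an $\varepsilon$-optimal point with probability at least $2/3$ on every deterministic instance whose minimizer is unique and $s$-sparse. Then*

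$$T\ge\frac23\cdot\frac{\binom{m-1}s}{\binom{k-1}{s-1}}-1.$$

The proof is in Appendix B. Let $\mathcal Q(\varepsilon)$ be the smallest $T$ for which such a method exists.

**Corollary 4** *If $s^2\le m$ and $0<\varepsilon<\lambda D/(6mk\sqrt s)$, then*

$$\frac13\cdot\frac{kN}s-1\ \le\ \mathcal Q(\varepsilon)\ \le\ 1+8s^2\ln(6nGD/\varepsilon)\cdot\frac{kN}s.$$

**Proof** The ratio of binomial coefficients in Theorem 3 equals $(1-s/m)kN/s$, and $s/m\le1/2$. For the upper bound, use $(k+1)N_+\le8kN$ in Theorem 2. ■

For fixed $s$, the complexity is therefore $m(m/k)^{s-1}$ up to a logarithm, over the whole range of budgets. Appendix B also shows that, when $s^2\le m$, the depth $\delta$ in Theorem 1 is optimal within a factor $16s$.

## 3. Regret Bounds for Online Optimization

Every deterministic method with budget $k<m$ has linear regret. To see this, take a linear loss supported on $[m]$, with slope $-\lambda$ on $[m]\cap\operatorname{supp}w_t$ and slope $-G/\sqrt m$ on the rest of $[m]$. These losses can be computed in advance, and they give $\phi_t(w_t)\ge0$. For a uniformly random $s$-set $S\subset[m]$, the comparator $(D/\sqrt s)\mathbf 1_S$ has expected cost at most $-(G/\sqrt m-\lambda)D\sqrt s\,(1-k/m)$ in every round.

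Randomization removes this obstruction. Fix a finite set $U\subset\Sigma_s$, and fix one sparse centerpoint for the uniform distribution on each of its nonempty subsets. Let $W\subset\Sigma_k$ be the finite set of these points. Let $\mathcal A$ be the set of maps $a:U\to W$ that take at most $H$ distinct values, with $H$ as in (5).

Take any table of answers $\mathbf g:W\to\mathcal G$. Run the elimination steps of Algorithm 1 with these answers, and map each candidate to the query that discards it. This produces $a\in\mathcal A$ with

$$\Gamma\big(a(u),\mathbf g(a(u)),u\big)\ge0\qquad\text{for all }u\in U.$$

The left side is affine in $\mathbf g$, and the set of tables is convex and compact. By the minimax theorem, for every distribution $\pi$ on $U$ there is a distribution $\mu$ on $\mathcal A$ such that

$$\mathbf E_{a\sim\mu}\mathbf E_{u\sim\pi}\,\Gamma\big(a(u),\mathbf g(a(u)),u\big)\ge0\qquad\text{for all }\mathbf g:W\to\mathcal G. \tag{6}$$

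---

**Algorithm 2** Online sparse centerpoint method

**input:** a finite set $U\subset\Sigma_s$ and a rate $\nu>0$.

**initialize:** $\pi_1$ uniform on $U$.

**for** $t=1,\dots,T$ **do**

1. Choose $\mu_t$ satisfying (6) for $\pi_t$.
2. Draw $a_t\sim\mu_t$ and $u_t\sim\pi_t$ independently. Play $w_t=a_t(u_t)$.
3. Observe $f_t(w_t)$ and $g_t$. For $u\in U$, set
$$\hat\ell_t(u)=\frac{\mathbb 1\{a_t(u)=w_t\}}{\pi_t(a_t^{-1}(w_t))}\Big(f_t(w_t)+\langle g_t,u-w_t\rangle+\Psi(u)+4GD\Big).$$
4. Set $\pi_{t+1}(u)\propto\pi_t(u)\exp(-\nu\hat\ell_t(u))$.

---

**Theorem 5** *For every $T\ge1$, there are choices of $U$ and $\nu$ for which Algorithm 2 has budget $k$ and, on every loss sequence fixed in advance, expected regret at most*

$$15\,GD\,s\ln(6nT)\sqrt{(k+1)N_+T}.$$

The proof is in Appendix C.

## 4. Convergence Rates for Stochastic Learning

In stochastic learning, each query is answered using a fresh sample $\xi$. Let $\mathcal E_T$ be the minimax value of $\mathbf E\phi(\hat w)-\min_{\Sigma_s}\phi$ over methods with budget $k$ that make $T$ queries and return $\hat w\in\Sigma_k$. Here the minimizer over $\mathcal B$ is not assumed to be sparse. Let $\mathcal R_T$ be the minimax value of (4).

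An online method can return a uniformly random iterate, so $\mathcal E_T\le\mathcal R_T/T$. Theorem 5 therefore bounds both quantities from above. The next theorem adds the lower bound, which is proved in Appendix D.

**Theorem 6** *There is an absolute constant $C$ such that, for every $T\ge1$,*

$$m^{-C\ln(2k)}\,GD\min\Big\{1,\sqrt{\frac NT}\Big\}\ \le\ \mathcal E_T\ \le\ \frac{\mathcal R_T}T\ \le\ 15\,GD\,s\ln(6nT)\sqrt{\frac{(k+1)N_+}T}.$$

The proof builds a bandit problem with nearly $N$ arms, each of which is an $s$-sparse vector. A full subgradient at a $k$-sparse point carries information only about the arms whose supports fit inside the support of that point.

The main obstacle is convexity: mixtures of arms could have lower expected loss than the arms themselves. We control this by choosing the arms so that those inside any $k$ coordinates are quantitatively linearly independent.

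Combining Theorem 6 with (3) identifies the exponent.

**Corollary 7** *Fix $c\in(0,1)$. Let $m\to\infty$ with $k=\lfloor cm\rfloor$, $s=o(m)$ and $(\ln m)^2=o(s)$. Uniformly over $n\ge m$ and $T\ge N$,*

$$(1/c)^{(1/2-o(1))s}\ \le\ \frac{\mathcal R_T}{GD\sqrt T}\ \le\ (1/c)^{(1/2+o(1))s}\ln(nT).$$

In this regime, using half the budget of RDA multiplies the achievable regret by $2^{s/2+o(s)}$, up to the factor $\ln(nT)$.

## 5. Related Work

RDA extends the dual averaging method of Nesterov (2009). Other online methods that threshold their iterates include those of Langford et al. (2009) and Duchi and Singer (2009). Under smoothness and nondegeneracy assumptions, Lee and Wright (2012) showed that RDA identifies the optimal support with probability tending to one. Xiao and Zhang (2013) and Axiotis and Sviridenko (2022) keep all iterates sparse for smooth problems with bounded restricted condition number. We assume only convexity and Lipschitz continuity, and prescribe the budget in advance.

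Earlier lower bounds concern different obstacles.

- Shalev-Shwartz et al. (2010) and Jaggi (2011) give problems on which no sparse point is accurate. In Theorem 3, the exact minimizer fits within the budget.
- Agarwal et al. (2012) study stochastic oracle complexity with a sparse minimizer, but allow dense queries.
- Garber (2026) proves polynomial lower bounds for methods that access the regularizer through weak proximal or sparse projection oracles. We restrict access to the loss, and the regularizer is known.
- Foster et al. (2015) and Lin et al. (2026) study computational barriers for sparse least squares. Our lower bounds hold with unlimited computation.
- Foster et al. (2016) study online regression in which only a few features are observed. Our learner observes a whole subgradient.

To our knowledge, none of the published work gives upper and lower bounds with matching exponents as a function of the budget.

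The classical centerpoint theorem is due to Rado (1946). Basu and Oertel (2017) study centerpoints constrained to a set, bound their depth through its Helly number, and relate them to oracle complexity. For $\Sigma_k$, that number is at least $\binom nk$. Theorem 1 uses the regularizer and the gradient bound to remove the dependence on $n$.

Several ingredients of our proofs come from elsewhere. Hypercube partitions and their counting identities appear in the theory of LP-type problems (Clarkson, 1993; Gärtner and Welzl, 2001; Brise and Gärtner, 2011). The distinguished coordinate in Appendix B is modeled on the extremal example for nonnegative subset sums (Manickam and Singhi, 1988). Algorithm 2 combines exponential weights (Auer et al., 2002), a kernel estimator in the spirit of Bubeck et al. (2017), and a minimax choice of exploration as in Lattimore and György (2021). Appendix D uses the change of measure of Auer et al. (2002), and a net and small-ball argument of the kind used for random matrices (Rudelson and Vershynin, 2008).

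## 6. Discussions and Extensions

### 6.1 RDA with Random Admission

We do not know how to implement Algorithms 1 and 2 efficiently. A simple modification of RDA also handles every budget, at the price of inflating $m$ by a logarithm.

Let $M=\lfloor(m+1)(1+\ln T)\rfloor$. Prepare $M+s$ tickets, of which $k$ are winners. Coordinate $i$ *arrives* at the first $t\le T$ with $|\bar g_t^{(i)}|>\lambda$, and then draws a random ticket without replacement. If it loses, it is constrained to zero in (2) from that step on. Each step costs $O(n)$ operations.

**Proposition 8** *Run this method for $T$ rounds with $\gamma=\sqrt2G/D$ on a fixed loss sequence. All iterates are supported on a common set of at most $k$ coordinates. For each $u\in\Sigma_s$, the regret against $u$ is at most $GD\sqrt{2T}$ with probability at least $\binom ks/\binom{M+s}s$.*

**Proof** If $i$ arrives at time $t$, then

$$\lambda^2<\frac1t\sum_{\tau\le t}(g_\tau^{(i)})^2\le\sum_{\tau\le t}\frac{(g_\tau^{(i)})^2}\tau.$$

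Summing over arrivals shows that there are at most $M$ of them. Only winners can become nonzero, which proves the first claim.

By exchangeability, the law of the run is unchanged if we reserve one unopened ticket for each coordinate of $\operatorname{supp}u$. All reserved tickets win with at least the stated probability.

Let $V$ be the final set of losing coordinates. The run coincides with RDA constrained to vanish on $V$, because a coordinate is zero before it arrives. If all reserved tickets win, then $u$ satisfies this constraint. Corollary 2 of Xiao (2010) then bounds the regret by $(\gamma D^2/2+G^2/\gamma)\sqrt T=GD\sqrt{2T}$. ■

For a deterministic loss, take $T=\lceil2G^2D^2/\varepsilon^2\rceil$ and make $\lceil2\binom{M+s}s/\binom ks\rceil$ independent runs. The best primal average is $k$-sparse, and with probability at least $2/3$ its value is at most $\min_{\Sigma_s}\phi+\varepsilon$. This query bound does not depend on $n$.

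### 6.2 Other Norms and Remaining Gaps

The proof of Theorem 1 uses only two properties of $\mathcal G$: it is convex, and each of its elements has at most $m$ coordinates larger than $\lambda$ in magnitude. The theorem therefore also holds for the bound $\|g\|_q\le G$, $1\le q<\infty$, with $m=\lceil(G/\lambda)^q\rceil-1$.

Our bounds leave three gaps. The numbers $N$ and $N_+$ have different exponents when $s$ is proportional to $m$. The quasi-polynomial factor in Theorem 6 makes its lower bound weak for small $s$. Finally, the hard instances are nonsmooth, so smooth losses may allow better bounds.

## Appendix A. Proof of the Sparse Centerpoint Theorem

### A.1 A Counting Lemma

For disjoint sets $A,V\subset[n]$, the *cell* $(A,V)$ is the family of sets $R\subset[n]$ with $A\subset R$ and $R\cap V=\emptyset$.

**Lemma 9** *Suppose the subsets of $[n]$ are partitioned into cells with $|A|+|V|\le m$. There is a probability distribution $\omega$ on the cells with $|A|\le k$ such that*

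$$\omega\{(A,V):V\cap S=\emptyset\}\ge1/N_+\qquad\text{whenever }|S|\le s.$$

**Proof** Put $p=m+s$ and

$$\omega(A,V)=\binom{p-|A|-|V|}{k-|A|}\Big/\binom pk.$$

This weight is nonnegative and vanishes if $|A|>k$.

Let $R$ contain each coordinate independently with probability $x$. Splitting the event $S\subset R$ among the cells gives

$$\sum_{V\cap S=\emptyset}x^{|A\cup S|}(1-x)^{|V|}=x^{|S|}.$$

Substitute $x=y/(1+y)$ and multiply by $(1+y)^p$. Since $|A\cup S|+|V|\le p$, all terms become polynomials in $y$. Comparing coefficients of $y^k$ gives

$$\sum_{V\cap S=\emptyset}\binom{p-|A\cup S|-|V|}{k-|A\cup S|}=\binom{p-|S|}{k-|S|}.$$

Taking $S=\emptyset$ shows that $\omega$ sums to one. For general $S$, apply the inequality $\binom{a-j}{b-j}\le\binom ab$, valid for $0\le j\le a$, on both sides. We obtain

$$\sum_{V\cap S=\emptyset}\omega(A,V)\ge\binom{p-s}{k-s}\Big/\binom pk=\binom ks\Big/\binom ps=\frac1{N_+}.\qquad ■$$

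### A.2 Proof of Theorem 1

For $g\in\mathcal G$, let $\tau(g)$ be the largest number $t$ with $\pi\{u:\langle g,u\rangle+\Psi(u)\ge t\}\ge\delta$. Since $\pi$ has finite support, this number exists and

$$\pi\{u:\langle g,u\rangle+\Psi(u)>\tau(g)\}<\delta. \tag{7}$$

It suffices to find $w\in\Sigma_k$ with $\langle g,w\rangle+\Psi(w)\le\tau(g)$ for all $g\in\mathcal G$. The set $\Sigma_k$ is compact and each constraint is closed. We may therefore fix finitely many vectors $g_j\in\mathcal G$ and a number $\zeta>0$, and prove only that some $w\in\Sigma_k$ satisfies

$$\langle g_j,w\rangle+\Psi(w)\le\tau(g_j)+\zeta(1+D)\qquad\text{for all }j. \tag{8}$$

*Step 1: general position.* For each $A\subset[n]$ and each subfamily of the $g_j$ whose restrictions to $A$ are affinely dependent, fix one nonzero affine dependence $(\beta_j)$. Choose $c_j\in(\tau(g_j),\tau(g_j)+\zeta)$ so that $\sum_j\beta_jc_j\ne0$ for all these dependences. This requires avoiding only finitely many hyperplanes.

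Call $j$ *active* at $w$ if it maximizes $\langle g_j,w\rangle-c_j$. If $w$ has support $A$, the restrictions to $A$ of the active $g_j$ are affinely independent. Otherwise their chosen dependence would give $\sum_j\beta_jc_j=0$. In particular, at most $|A|+1$ indices are active.

*Step 2: restricted problems.* On $\mathcal B$, define

$$h(w)=D-\sqrt{D^2-\|w\|_2^2},\qquad F(w)=\max_j\{\langle g_j,w\rangle-c_j\}+\Psi(w)+\zeta h(w).$$

The function $h$ is strictly convex and takes values in $[0,D]$. For $R\subset[n]$, let $w=w_R$ be the unique minimizer of $F$ among points of $\mathcal B$ supported in $R$. Since $h$ has infinite radial slope at the boundary, $\|w\|_2<D$.

By optimality, there is a convex combination $\bar g=\sum_j\alpha_jg_j$ of the active vectors such that

$$0\in\bar g^{(i)}+\lambda\,\partial|w^{(i)}|+\frac{\zeta w^{(i)}}{\sqrt{D^2-\|w\|_2^2}}\qquad\text{for all }i\in R. \tag{9}$$

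These conditions are also sufficient for optimality. Let $A=\operatorname{supp}w$. Condition (9) determines $\bar g$ on $A$, so Step 1 shows that $\alpha$ is unique.

For $i\in R$, condition (9) implies that $|\bar g^{(i)}|>\lambda$ exactly when $i\in A$. Set

$$V=\{i\notin R:|\bar g^{(i)}|>\lambda\}.$$

Since $\bar g\in\mathcal G$, we have $|A|+|V|\le m$.

If $R'$ belongs to the cell $(A,V)$, then the same pair $(w,\alpha)$ satisfies (9) for $R'$. By uniqueness, $R'$ produces the same $w$, the same $\alpha$ and the same cell. Each $R$ lies in its own cell, so the distinct cells partition the subsets of $[n]$.

*Step 3: choosing a cell.* Apply Lemma 9 with $S=\operatorname{supp}u$ and average over $u\sim\pi$. Some cell has $|A|\le k$ and

$$\pi\{u:\operatorname{supp}u\cap V=\emptyset\}\ge1/N_+=(k+1)\delta.$$

Its point $w$ belongs to $\Sigma_k$ and has at most $k+1$ active indices. By (7) and a union bound, some candidate $u$ vanishes on $V$ and satisfies $\langle g_j,u\rangle+\Psi(u)\le c_j$ for every active $j$.

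Condition (9) for $R=[n]\setminus V$ says that $w$ minimizes

$$v\mapsto\sum_j\alpha_j\big(\langle g_j,v\rangle-c_j\big)+\Psi(v)+\zeta h(v)$$

over the points of $\mathcal B$ that vanish on $V$. This function equals $F(w)$ at $w$, and is at most $\zeta D$ at $u$. Hence $F(w)\le\zeta D$, which implies (8). ■

## Appendix B. Lower Bound for an Exact Oracle

In this appendix and in Appendix D, the losses depend only on the first $d=m-1$ coordinates. Inside a loss, we identify $w$ with its restriction to $[d]$, and we write $\mathbf 1=\mathbf 1_{[d]}$. Such a convex loss is $G$-Lipschitz if all its subgradients satisfy

$$\|g\|_\infty\le\lambda\Big(1+\frac1{2m}\Big), \tag{10}$$

because $(m-1)(1+\frac1{2m})^2\lambda^2\le m\lambda^2<G^2$.

*The instances.* Let $Z$ consist of $\mathbf 1$ and the vectors

$$z_{K,i}=\mathbf 1+2k\big(\mathbf 1_{[d]\setminus K}-e_i\big),\qquad i\in K\subset[d],\quad|K|\le k.$$

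Say that $z_{K,i}$ *excludes* an $s$-set $S\subset[d]$ if $i\in S\subset K$. The vector $\mathbf 1$ excludes nothing. Each element of $Z$ excludes at most $\binom{k-1}{s-1}$ sets. Let $Z_S$ consist of the elements that do not exclude $S$. Every $z\in Z_S$ satisfies $\langle z,\mathbf 1_S\rangle\ge s$.

Put $u_S=(D/\sqrt s)\mathbf 1_S$ and $\eta=\lambda/(6mk)$, and define

$$f_S(w)=-\lambda\langle\mathbf 1,w\rangle+\eta\max\Big\{\max_{z\in Z_S}\langle-z,w\rangle,\ \|w-u_S\|_1-\|u_S\|_1\Big\}.$$

This function is convex and vanishes at the origin. It satisfies (10), since $\|z\|_\infty\le3k$. At $u_S$, the outer maximum equals $-\|u_S\|_1$. Since $\eta\le\lambda$, the objective $\phi_S=f_S+\Psi$ therefore satisfies

$$\phi_S(w)-\phi_S(u_S)\ge\eta\|w-u_S\|_1\qquad\text{for all }w\in\mathbf R^n. \tag{11}$$

In particular, $u_S$ is its unique minimizer.

*The oracle.* For $w\in\Sigma_k$, let $z(w)$ be the first maximizer of $\langle-z,w\rangle$ in a fixed ordering of $Z$. We claim that

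$$\langle-z(w),w\rangle\ge\sum_{j\le d}|w^{(j)}|. \tag{12}$$

If $w$ has no positive entry in $[d]$, the vector $\mathbf 1$ attains this value. Otherwise, let $K$ index its positive entries in $[d]$, and let $i$ index the largest one. Then $2kw^{(i)}\ge2\sum_{j\in K}w^{(j)}$, so $z_{K,i}$ attains at least this value.

If $z(w)\in Z_S$, then (12) shows that $z(w)$ attains the outer maximum in $f_S(w)$. In this case the oracle returns $g=-\lambda\mathbf 1-\eta z(w)$ and the value $\langle g,w\rangle$. Call this the *default answer*. It does not depend on $S$. In all other cases, the oracle returns the value and any subgradient.

*Counting.* Fix the random seed of the method and run it with default answers. Its $T$ queries exclude at most $T\binom{k-1}{s-1}$ sets. For every other $S$, the run on $f_S$ is identical and gives the same output.

Distinct points $u_S$ are at $\ell_1$-distance at least $2D/\sqrt s$. By (11) and $\varepsilon<\eta D/\sqrt s$, this output is $\varepsilon$-optimal for at most one $S$. Averaging over the seed and a uniformly random $S$ gives

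$$\frac23\le\frac{T\binom{k-1}{s-1}+1}{\binom ds},$$

which proves Theorem 3. ■

Now let $\pi$ be uniform on the points $u_S$. For any $w\in\Sigma_k$, the default answer has $\langle g,w\rangle+\Psi(w)\ge0$. It has $\langle g,u_S\rangle+\Psi(u_S)<0$ unless $S$ is excluded. Hence no point has depth greater than $\binom{k-1}{s-1}/\binom{m-1}s$, which is at most $16s\delta$ when $s^2\le m$.

## Appendix C. Regret Analysis

Let $U$ be the net from the proof of Theorem 2 with $\varepsilon=GD/T$. Replacing $\Sigma_s$ by $U$ changes (4) by at most $GD$. With $\Lambda=s\ln(6nT)$, we have $\ln|U|\le\Lambda$ and $H\le2\Lambda/\delta$.

Let $\mathbf g_t(w)$ be the subgradient that would be returned at $w$ in round $t$. Define

$$\ell_t(w,u)=f_t(w)+\langle\mathbf g_t(w),u-w\rangle+\Psi(u)=\phi_t(w)+\Gamma(w,\mathbf g_t(w),u).$$

For $w\in W$ and $u\in U$, convexity and our assumptions give

$$-4GD\le\ell_t(w,u)\le\phi_t(u)\le3GD.$$

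In particular, $\hat\ell_t\ge0$.

Condition on the past and on $a_t$. The event $w_t=a_t(u)$ has probability $\pi_t(a_t^{-1}(a_t(u)))$. Therefore

$$\mathbf E\,\hat\ell_t(u)=\ell_t(a_t(u),u)+4GD\le\phi_t(u)+4GD, \tag{13}$$

and

$$\mathbf E\sum_u\pi_t(u)\hat\ell_t(u)^2\le49G^2D^2\sum_u\frac{\pi_t(u)}{\pi_t(a_t^{-1}(a_t(u)))}\le49G^2D^2H. \tag{14}$$

The last step holds because each value of $a_t$ contributes one to the sum.

Next, average the equality in (13) over $u\sim\pi_t$ and $a_t\sim\mu_t$. By (6), conditionally on the past,

$$\mathbf E\sum_u\pi_t(u)\hat\ell_t(u)\ge\mathbf E\,\phi_t(w_t)+4GD. \tag{15}$$

For nonnegative losses, exponential weights satisfies, for every $v\in U$,

$$\sum_t\sum_u\pi_t(u)\hat\ell_t(u)-\sum_t\hat\ell_t(v)\le\frac{\ln|U|}\nu+\frac\nu2\sum_t\sum_u\pi_t(u)\hat\ell_t(u)^2.$$

This follows by applying $e^{-x}\le1-x+x^2/2$ to each normalizing factor and summing their logarithms.

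Take expectations and use (13)–(15). The expected regret against $v$ is at most $\Lambda/\nu+49\nu G^2D^2HT/2$. With the minimizing $\nu$, this equals

$$7GD\sqrt{2\Lambda HT}\le14\,GD\,\Lambda\sqrt{T/\delta}.$$

Adding the discretization error $GD$ proves Theorem 5. ■

## Appendix D. Lower Bound for Stochastic Learning

Set

$$d=m-1,\qquad L=\lfloor\log_2k\rfloor+1,\qquad\theta=m^{-24},\qquad\kappa=\theta^L.$$

Let $N'=\binom ds/\binom ks$, so that $N'\ge N/m$, and let $J=\lfloor\kappa N'\rfloor$.

### D.1 Locally Independent Sparse Vectors

Given vectors $u_1,\dots,u_J\in\mathbf R^d$, write $I(K)=\{j:\operatorname{supp}u_j\subset K\}$.

**Lemma 10** *There are vectors $u_1,\dots,u_J\in\mathbf R^d$, each with exactly $s$ nonzero entries lying in $[1/2,1]$, with the following property. For every $K\subset[d]$ with $|K|\le k$, we have $|I(K)|\le k$ and*

$$\Big\|\sum_{j\in I(K)}y_ju_j\Big\|_\infty\ge\kappa\|y\|_\infty\qquad\text{for all }y\in\mathbf R^{I(K)}. \tag{16}$$

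**Proof** First draw the supports independently and uniformly. If $|K|=v\le k$, each support lies in $K$ with probability at most $1/N'$. Thus $\operatorname{Prob}(|I(K)|\ge t)\le(J/N')^t\le\kappa^t$ for integers $t\ge1$, and

$$\operatorname{Prob}\big(|I(K)|>v/(8L)\big)\le\kappa^{v/(8L)}=m^{-3v}.$$

There are at most $m^v$ sets of size $v$, and $\sum_{v\ge1}m^{-2v}<1$. We can therefore fix supports such that

$$|I(K)|\le|K|/(8L)\qquad\text{whenever }|K|\le k. \tag{17}$$

Now draw the nonzero entries independently and uniformly from $[1/2,1]$. Call a triple $(r,K,y)$ *admissible* if:

- $r\in\{0,\dots,L-1\}$ and $1\le|K|\le k$;
- $y\in[-1,1]^{I(K)}$ has entries in $\theta^{r+1}\mathbf Z$;
- the supports of the $u_j$ with $|y_j|\ge\theta^r$ cover at least half of $K$.

Call such a triple *bad* if $\|\sum_jy_ju_j\|_\infty\le m\theta^{r+1}$.

Fix an admissible triple with $|K|=v$. The coordinates of $\sum_jy_ju_j$ are independent, and at least $v/2$ of them have density at most $2\theta^{-r}$. The triple is therefore bad with probability at most $(4m\theta)^{v/2}$.

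By (17) and $L\le m$, the number of admissible triples with $|K|=v$ is at most

$$Lm^v(3\theta^{-L})^{v/(8L)}\le(2m^2\theta^{-1/8})^v.$$

The probability that some triple is bad is at most

$$\sum_{v\ge1}(4m^{5/2}\theta^{3/8})^v=\sum_{v\ge1}(4m^{-13/2})^v<1.$$

Fix entries for which no triple is bad.

Suppose (16) fails for some $K$ and some $y$ with $\|y\|_\infty=1$. For $0\le r\le L$, let $K_r$ be the union of the supports of the $u_j$ with $|y_j|\ge\theta^r$. Since $|K_0|\ge1$ and $|K_L|\le k<2^L$, some $r<L$ has $|K_{r+1}|\le2|K_r|$.

Round $y$ toward zero to multiples of $\theta^{r+1}$, obtaining $y'$. This vector is supported on $I(K_{r+1})$. Entries of magnitude at least $\theta^r$ keep that property, because $1/\theta$ is an integer. Hence $(r,K_{r+1},y')$ is admissible. Moreover,

$$\Big\|\sum_jy'_ju_j\Big\|_\infty\le\kappa+k\theta^{r+1}\le m\theta^{r+1}.$$

So the triple is bad, a contradiction. ■

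Fix $K$ with $|K|\le k$ and $j\in I(K)$. By (16), the functional $\sum_{l\in I(K)}y_lu_l\mapsto y_j$ is well defined and has norm at most $1/\kappa$ with respect to $\|\cdot\|_\infty$. The Hahn–Banach theorem gives a vector $z^{K,j}$ supported on $K$ with

$$\|z^{K,j}\|_1\le1/\kappa,\qquad\langle z^{K,j},u_l\rangle=\mathbb 1\{l=j\}\quad\text{for }l\in I(K). \tag{18}$$

### D.2 The Losses and the Oracle

Put $b_0=k/\kappa$, $b=4sb_0$ and $\eta=\lambda/(2mb)$. For $\xi\in\{-1,1\}^J$, define

$$Z_\xi=\{z\in[-b_0,b]^d:\langle z,u_j\rangle\ge\xi_j\text{ for all }j\},$$

$$f(w,\xi)=-\lambda\langle\mathbf 1,w\rangle+\eta\max_{z\in Z_\xi}\langle-z,w\rangle.$$

The set $Z_\xi$ contains $b\mathbf 1$. The loss is convex, vanishes at the origin and satisfies (10).

Let $w\in\Sigma_k$ and $K=\operatorname{supp}w\cap[d]$. Raising the entries of $z$ outside $K$ to $b$ preserves feasibility and does not change $\langle z,w\rangle$. For any point of the box with these entries equal to $b$, each constraint with $j\notin I(K)$ holds automatically, because

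$$\langle z,u_j\rangle\ge b/2-sb_0\ge1.$$

The oracle takes the lexicographically first maximizer $z$ of this form and returns the subgradient $-\lambda\mathbf 1-\eta z$. Both the value and the subgradient then depend on $\xi$ only through $(\xi_j)_{j\in I(K)}$.

Let $P_0$ be the distribution with independent unbiased signs. Let $P_j$ be the same distribution, except that $\xi_j$ has mean $\Delta\in(0,1/2]$. Write $\phi^{j}$ for the objective (1) under $P_j$.

The point $\bar u_j=(D/\sqrt s)u_j$ lies in $\Sigma_s$ and is nonnegative. The definition of $Z_\xi$ gives

$$\phi^j(\bar u_j)\le-\eta\Delta D/\sqrt s. \tag{19}$$

For $w$ and $K$ as above, consider the vector that equals $\sum_{l\in I(K)}\xi_lz^{K,l}$ on $K$ and $b$ elsewhere. By (18), it belongs to $Z_\xi$. Using it in the maximum and taking expectations gives

$$\phi^j(w)\ge-\frac{\eta\Delta D}\kappa\,\mathbb 1\{j\in I(K)\}. \tag{20}$$

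### D.3 Proof of Theorem 6

Only the first inequality remains to be proved. Put $\rho=\kappa/(4\sqrt s)$.

*Case 1: $J\ge2k/\rho$.* Choose

$$\Delta=\min\Big\{\frac12,\ \rho\sqrt{\frac J{kT}}\Big\}.$$

At each query, reveal to the method all the signs indexed by $I(K)$. They determine the oracle's answer, so this can only help it.

Let $n_j$ be the number of queries that reveal sign $j$. Let $E_j$ be the event that the support of the output contains $\operatorname{supp}u_j$. Since $|I(K)|\le k$,

$$\sum_j\big(n_j/T+\mathbb 1\{E_j\}\big)\le2k.$$

Hence some $j$ has $\mathbf E_0n_j\le2kT/J$ and $P_0(E_j)\le2k/J\le\rho$.

By the chain rule, the Kullback–Leibler divergence of the run under $P_0$ from the run under $P_j$ equals

$$-\tfrac12\ln(1-\Delta^2)\,\mathbf E_0n_j\le\Delta^2\,\mathbf E_0n_j\le2\rho^2.$$

Pinsker's inequality gives $P_j(E_j)\le2\rho$. By (19) and (20),

$$\mathbf E_j\phi^j(\hat w)-\min_{\Sigma_s}\phi^j\ge\eta\Delta D\Big(\frac1{\sqrt s}-\frac{2\rho}\kappa\Big)=\frac{\eta\Delta D}{2\sqrt s}.$$

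We have $\eta=\lambda\kappa/(8msk)$, $\lambda\ge G/m$ and $J\ge\kappa N/(2m)$. The last expression is therefore at least $m^{-O(L)}GD\min\{1,\sqrt{N/T}\}$.

*Case 2: $J<2k/\rho$.* Here $N\le m^{O(L)}$, so a lower bound of order $GD/\sqrt T$ suffices. Put $\eta'=G-\lambda$, which is at least $G/4$ because $m\ge2$. Take

$$f(w,\xi)=-(\lambda+\eta'\xi)w^{(1)},$$

where $\xi$ is a single sign with mean $\Delta$ or $-\Delta$, and $\Delta=1/(3\sqrt T)$.

Under both hypotheses, some minimizer over $\mathcal B$ is $1$-sparse, so the excess risk is nonnegative. It is at least $\eta'\Delta D/2$ if $\hat w^{(1)}<D/2$ under the first hypothesis, or if $\hat w^{(1)}\ge D/2$ under the second.

The divergence between the two laws of the $T$ samples is at most $3T\Delta^2=1/3$. By Pinsker's inequality, one of the two error events has probability at least $1/4$. Thus $\mathcal E_T\ge GD/(96\sqrt T)$.

Since $L=O(\ln2k)$, the two cases prove the theorem. ■
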